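# The limits of unfolding for tensors of odd order

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the spiked tensor model of odd order $k$ in dimension $n$. Montanari and Richard showed that, once the tensor is unfolded into a nearly square matrix, the signal dominates the noise for $\beta\gtrsim n^{(k-1)/4}$. They expected the details of the unfolding to be immaterial. Later work reached $\beta\asymp n^{(k-2)/4}$ by analyzing matrices that are quadratic in the data.

We prove that the original exponent is optimal among *all* linear maps from tensors to matrices of polynomial size. For $N\times N$ matrices with $n\le N\le e^{\sqrt n}$, the signal can dominate only if $\beta\gtrsim (n/\log N)^{(k-1)/4}$. This is tight up to a constant for $k=3$, and up to a power of $\log n$ for larger $k$. At order three, a linear unfolding therefore needs size $\exp(\Theta(\sqrt n))$ to match a quadratic one of size $n$.

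We also show that the standard unfolding has the largest possible spectral gap, up to logarithms, and we determine how well the operator norm of order-three tensors can be approximated by an eigenvalue of an $N\times N$ matrix. All these results follow from a new comparison inequality between a matrix-valued Gaussian chaos and a Gaussian matrix.

## 1 Introduction

The simplest way to analyze a tensor is to turn it into a matrix and compute the principal component of that matrix. There are many ways of doing so. Entries can be rearranged, repeated, weighted or combined, and the matrix can be much larger than the tensor. We ask how much this freedom can buy.

We work in the model of Montanari and Richard [MR14],
$$\mathbf X=\beta\,\mathbf v_0^{\otimes k}+\mathbf Z ,\tag{Spiked Tensor Model}$$
where $\mathbf v_0$ is uniform on the unit sphere of $\mathbb R^n$ and $\mathbf Z$ is independent symmetric Gaussian noise. Throughout, $k=2m-1\ge3$ is odd and fixed, and
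$$b\equiv (k-1)/4 .$$

The *standard unfolding* $\mathsf{Mat}(\mathbf X)$ arranges the entries in an $n^m\times n^{m-1}$ matrix. Its signal part exceeds its noise part in operator norm when $\beta\gtrsim n^{b}$, and this yields the recovery guarantee of [MR14, Section 3]. That section suggests that the most nearly square matrix is the best one, and that other constructions would behave in the same way. It also conjectures that recovery remains possible down to $\beta\asymp n^{(k-2)/4}$.

The conjecture has been confirmed [HSS15, ZT15, BHH23]. The proofs pass to a Gram matrix and use the fact that its noise part is close to a multiple of the identity. They leave open whether a better linear construction could recover the missing factor $n^{1/4}$ directly.

We call any linear map $L$ from symmetric tensors to real symmetric $N\times N$ matrices a **linear unfolding of size $N$**. No structure or efficiency is assumed. A rectangular matrix $M$ is included through its dilation $\left(\begin{smallmatrix}0&M\\M^{\mathsf T}&0\end{smallmatrix}\right)$, whose top eigenvalue is $\|M\|_{op}$. Our results are as follows.

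**Arbitrary unfoldings.** The spike raises the expected top eigenvalue of a linear unfolding no more than an increase of the noise variance by a factor $1+C\beta^2(\log N/n)^{2b}$ would (Theorem 1).

**Signal-to-noise ratio versus size.** The signal can dominate only if $\beta\gtrsim(n/\log N)^b$, and explicit unfoldings nearly attain this bound (Theorem 2). Reaching $n^{(k-2)/4}$ requires $\log N\gtrsim n^{1/(k-1)}$.

**Order three.** The best factor within which a linear unfolding of size $N$ approximates the tensor operator norm is of order $\sqrt{n/\log N}$, for all $n^3\le N\le e^n$ (Theorem 3).

**Spectral gap.** For $n^{(k-2)/4}\ll\beta\ll n^b$ the principal vector can be informative, but only with a relative spectral gap $O(\beta^2(\log N/n)^{2b})$ (Theorem 4). The standard unfolding has relative gap of order $\beta^2/n^{2b}$.

| Matrix built from $\mathbf X$ | Size | $\beta$ at which the signal dominates |
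|---|---|---|
| Standard unfolding [MR14] | $\Theta(n^{m})$ | $n^{(k-1)/4}$ |
| Best linear unfolding, $k=3$ | $N$ | $(n/\log N)^{1/2}$ |
| Best linear unfolding, $k\ge5$ | $N$ | $(n/\log N)^{(k-1)/4}$, up to a power of $\log n$ |
| Centered Gram matrix (quadratic) | $n^{m-1}$ | $O(n^{(k-2)/4})$ |

Short proofs are given in the text. The comparison inequality and Theorem 1 are proved in the Appendices.

### 1.1 Notations

The symbol $\mathbf G$ denotes a tensor with i.i.d. standard normal entries, and $g,g_1,g_2,\dots$ are independent standard normal vectors in $\mathbb R^n$. As in [MR14],
$$\mathbf Z=\frac1{k!}\sqrt{\frac kn}\sum_{\pi\in\mathfrak S_k}\mathbf G^\pi ,$$
where $\mathbf G^\pi$ is $\mathbf G$ with its indices permuted. For a symmetric tensor of odd order, $\|T\|_{op}=\max_{\|v\|=1}\langle T,v^{\otimes k}\rangle$. We will use the bound $\mathbb E\|\mathbf Z\|_{op}\le C$ [MR14, Lemma 2.1].

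The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. For unit vectors, $\mathsf{Loss}(u,w)=2-2|\langle u,w\rangle|$.

We extend a linear unfolding $L$ to all tensors by symmetrizing its argument, so that $L(\mathbf Z)=\sqrt{k/n}\,L(\mathbf G)$. For any linear map $B$ from tensors to symmetric matrices we set
$$\sigma(B)=\max_{\|T\|_F\le1}\|B(T)\|_{op}.$$

The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on the order of the tensor. We assume $n\ge5$.

## 2 Arbitrary unfoldings

Our main result bounds the effect of the spike on every linear unfolding.

**Theorem 1.** *Let $n\le N\le e^{\sqrt n}$, and let $L$ be a linear unfolding of size at most $N$. For every $\beta\ge n^{(k-2)/4}$,*
$$\mathbb E\,\lambda_1(L(\mathbf X))\;\le\;\Big[1+C\beta^2\Big(\frac{\log N}{n}\Big)^{2b}\Big]^{1/2}\;\mathbb E\,\lambda_1(L(\mathbf Z)).\tag{1}$$

The proof rests on the next inequality. It replaces a random rank-one tensor by a Gaussian tensor, in the presence of an arbitrary background matrix.

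**Proposition 2.1.** *Let $r$ be odd and $n\le N\le e^n$. Let $A_0$ and $B_\alpha$, $\alpha\in[n]^r$, be symmetric matrices of a common size at most $N$, and put $B(T)=\sum_\alpha T_\alpha B_\alpha$. Then*
$$\mathbb E\,\lambda_1\big(A_0+B(g_1\otimes\cdots\otimes g_r)\big)\le\mathbb E\,\lambda_1\big(A_0+C(n\log N)^{(r-1)/4}B(\mathbf G)\big)+C\sigma(B)(\log N)^{r/2}.$$

The proof is in Appendix A, and the role of parity can be described briefly. An $N\times N$ matrix only needs to be tested against polynomials in the $g_j$ of degree about $\log N$. On these, multiplication by $g_j$ splits into an annihilation part of size $\sqrt{\log N}$ and a creation part of size $\sqrt n$. Taking adjoints exchanges the two.

Since $r$ is odd, every term in the expansion of $g_1\otimes\cdots\otimes g_r$, or else its adjoint, has at most $(r-1)/2$ creation factors. This gives the power of $n$. A commutator identity then lets us trade each term for Gaussian noise in small steps. This gives the power of $\log N$ and makes the bound uniform in $A_0$.

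For the spike itself we obtain the following statement. Appendix B proves it and deduces Theorem 1.

**Lemma 2.2.** *Let $n\le N\le e^n$ and $p=\log N$. For every linear unfolding $L$ of size at most $N$, every symmetric matrix $A_0$ and every $\beta>0$,*
$$\mathbb E\,\lambda_1\big(A_0+\beta L(\mathbf v_0^{\otimes k})\big)\le\mathbb E\,\lambda_1\big(A_0+C\beta(p/n)^bL(\mathbf Z)\big)+C\beta\,\sigma(L)\Big(\frac pn\Big)^{k/2}\max_{0\le j\le m-2}\Big(\frac{\sqrt n}{p}\Big)^{j}.\tag{2}$$

### 2.1 Historical background

Hopkins, Shi and Steurer [HSS15] and Zheng and Tomioka [ZT15] showed that unfolding recovers the spike at the scale $n^{(k-2)/4}$ for odd orders. Ben Arous, Huang and Huang [BHH23] located the exact transition under asymmetric noise, and found it to be the same for every aspect ratio. For symmetric noise and even order, the exact transition is in [SMG26]. These works treat rearrangements of the entries.

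Larger matrices lower the threshold further. This was shown for the sum-of-squares hierarchy in [BGL17, RRS17], and for Kikuchi and bosonic matrices in [WEM19, Has20, KX25]. For even $k$ the latter matrices are linear in the data. For odd $k$, the bounds at the scale $n^{(k-2)/4}$ begin with a Cauchy–Schwarz step that makes them quadratic.

In the related problem of locally decodable codes, Janzer and Manohar [JM24] avoided this step by using unbalanced linear matrices. Theorem 2 shows that no linear construction of polynomial size can replace it for random tensors.

## 3 Signal-to-noise ratio versus size

Define
$$\beta_*(L)=\frac{\mathbb E\,\lambda_1(L(\mathbf Z))}{\mathbb E\,\lambda_1(L(\mathbf v_0^{\otimes k}))},$$
with $\beta_*(L)=\infty$ if the denominator vanishes. This is the value of $\beta$ at which the unfolded signal matches the unfolded noise. It is the quantity that governs the perturbation argument of [MR14]. Let $\beta_k(n,N)$ be its infimum over linear unfoldings of size at most $N$.

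### 3.1 General odd order

**Theorem 2.** *For $n^k\le N\le e^{\sqrt n}$,*
$$c\Big(\frac n{\log N}\Big)^{b}\le\beta_k(n,N)\le C(\log n)^{m/2}\Big(\frac n{\log N}\Big)^{b}.$$
*For $k=3$ the factor $(\log n)^{m/2}$ can be omitted.*

In particular, $\beta_*(L)\lesssim n^{(k-2)/4}$ forces $\log N\gtrsim n^{1/(k-1)}$.

The theorem also limits certification. If $\lambda_1(L(T))\ge\|T\|_{op}$ for all $T$, then the bound that $L$ certifies for $\|\mathbf Z\|_{op}$ has mean at least $c(n/\log N)^b$.

*Proof of Theorem 2.* By Jensen's inequality, $\beta\,\mathbb E\lambda_1(L(\mathbf v_0^{\otimes k}))\le\mathbb E\lambda_1(L(\mathbf X))$. Dividing (1) by $\beta$ and letting $\beta\to\infty$ gives the lower bound.

For the upper bound we use an unbalanced version of the matrices in [WEM19, Has20], as in [JM24]. Let $\mathcal F_\ell$ be the span of the Hermite polynomials of degree $\ell$ in $g$. Let $a_i=\partial/\partial g_i$, with adjoint $a_i^*=g_i-a_i$. These operators lower and raise the degree by one, and
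$$\sum_ia_i^*a_i=\ell,\qquad\sum_ia_ia_i^*=n+\ell\qquad\text{on }\mathcal F_\ell.\tag{3}$$
For a tuple of indices $I$, write $a_I$ for the corresponding product.

Take $\ell=\lfloor\log N/\log n\rfloor-2$. Then $m-1\le\ell\le n$ and $\ell\ge\log N/(4\log n)$. Define
$$M(T)=\sum_{I\in[n]^m,\ J\in[n]^{m-1}}T_{IJ}\,a_I^*a_J\;:\;\mathcal F_\ell\to\mathcal F_{\ell+1}.$$
Its dilation $L$ has size at most $n^\ell+n^{\ell+1}\le N$.

Apply $M(v^{\otimes k})$ to the normalized Hermite polynomial of degree $\ell$ in $\langle v,g\rangle$. This gives
$$\|M(v^{\otimes k})\|_{op}\ge\frac{\sqrt{\ell!\,(\ell+1)!}}{(\ell-m+1)!}\ge c\,\ell^{k/2}.$$

For the noise we use [Tro15, Theorem 4.1.1]: for $d_1\times d_2$ matrices $M_\alpha$,
$$\mathbb E\Big\|\sum_\alpha\mathbf G_\alpha M_\alpha\Big\|_{op}\le\sqrt{2\nu\log(d_1+d_2)},\qquad \nu=\max\Big(\Big\|\sum_\alpha M_\alpha^{\mathsf T}M_\alpha\Big\|_{op},\Big\|\sum_\alpha M_\alpha M_\alpha^{\mathsf T}\Big\|_{op}\Big).$$
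Here (3) gives $\nu\le Cn^m\ell^{m-1}$. Each $\mathbf G^\pi$ is distributed as $\mathbf G$, so
$$\mathbb E\|M(\mathbf Z)\|_{op}\le C\big(n^{m-1}\ell^{m-1}\log N\big)^{1/2}.$$
Hence $\beta_*(L)\le C(n^{m-1}\ell^{-m}\log N)^{1/2}$, which is the stated bound.

The improvement for $k=3$ follows from Theorem 3 below and $\mathbb E\|\mathbf Z\|_{op}\le C$. ∎

### 3.2 Order three

Say that $L$ has *distortion* $\Delta$ if, for every symmetric $T$,
$$\|T\|_{op}\le\lambda_1(L(T))\le\Delta\|T\|_{op}.$$
Geometrically, the spectrahedron $\{T:L(T)\preceq I\}$ then approximates the unit ball of the tensor operator norm within a factor $\Delta$.

**Theorem 3.** *Let $k=3$ and $n^3\le N\le e^n$. The least distortion of a linear unfolding of size at most $N$ is of order $\sqrt{n/\log N}$.*

*Proof.* Suppose $L$ has distortion $\Delta$. Then $\sigma(L)\le\Delta$ and $\mathbb E\lambda_1(L(\mathbf Z))\le C\Delta$. Lemma 2.2, with $A_0=0$ and $\beta=1$, gives
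$$1\le C\Delta(p/n)^{1/2}+C\Delta(p/n)^{3/2}.$$
Since $p\le n$, this is the lower bound.

The matching construction is a standard one; see for instance [So11]. Let $d=\lfloor\log_5(N/n^2)\rfloor\asymp\log N$. Split $[n]$ into $\lceil n/d\rceil$ blocks of size at most $d$. Let $U$ be a union of $\frac12$-nets of the unit spheres of these blocks, with $|U|\le n5^d$.

Every unit vector $v$ has squared norm at least $d/(2n)$ on some block. Hence $\langle u,v\rangle\ge c\sqrt{d/n}$ for some $u\in U$. Put
$$L_0(T)=\bigoplus_{u\in U}T(u,\cdot,\cdot),$$
which has size at most $N$. Clearly $\lambda_1(L_0(T))\le\|T\|_{op}$.

If $v$ maximizes $T(v,v,v)$ on the sphere, then $T(\cdot,v,v)=\|T\|_{op}\,v$. Therefore $T(u,v,v)\ge c\sqrt{d/n}\,\|T\|_{op}$ for some $u\in U$. Rescaling $L_0$ completes the proof. ∎

At order three, then, no linear unfolding improves by more than a constant factor on guessing one of the three vectors from a list.

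## 4 Spectral gap

### 4.1 An upper bound for every unfolding

Theorem 2 does not say that principal component analysis fails below $\beta_*(L)$. It can succeed if the top of the noise spectrum is very sharply located. The next result shows that it must then resolve very close eigenvalues.

Let $\psi(\mathbf X)$ and $\psi(\mathbf Z)$ be unit top eigenvectors of $L(\mathbf X)$ and $L(\mathbf Z)$, and let $\Gamma=\lambda_1(L(\mathbf X))-\lambda_2(L(\mathbf X))$.

**Theorem 4.** *Under the assumptions of Theorem 1,*
$$\mathbb E\big[\Gamma\cdot\mathsf{Loss}(\psi(\mathbf X),\psi(\mathbf Z))\big]\le C\beta^2\Big(\frac{\log N}n\Big)^{2b}\,\mathbb E\,\lambda_1(L(\mathbf Z)).$$

The vector $\psi(\mathbf Z)$ is independent of $\mathbf v_0$. So either the principal vector is close to the one produced by pure noise, or the relative gap is $O(\beta^2(\log N/n)^{2b})$. For polynomial $N$ and $\beta\asymp n^{(k-2)/4}$, this is $n^{-1/2}$ up to logarithms.

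*Proof.* Write $\varphi=\psi(\mathbf Z)$. Expanding $\varphi$ in an eigenbasis of $L(\mathbf X)$ gives
$$\lambda_1(L(\mathbf X))-\langle\varphi,L(\mathbf X)\varphi\rangle\ge\Gamma\,\big(1-\langle\varphi,\psi(\mathbf X)\rangle^2\big)\ge\tfrac12\Gamma\cdot\mathsf{Loss}(\psi(\mathbf X),\varphi).$$
Since $k$ is odd, $\mathbb E\,\mathbf v_0^{\otimes k}=0$. Hence $\mathbb E\langle\varphi,L(\mathbf X)\varphi\rangle=\mathbb E\lambda_1(L(\mathbf Z))$. Now use (1) and $\sqrt{1+x}\le1+x/2$. ∎

### 4.2 Comparison with the standard unfolding

For polynomial $N$, Theorem 4 is tight up to logarithms. This follows from the Gram matrix computation that underlies [HSS15, ZT15], which we include for completeness.

**Lemma 4.1.** *Suppose $\beta/n^{(k-2)/4}\to\infty$ and $\beta\le n^b$. With probability tending to one, the top right singular vector of $\mathsf{Mat}(\mathbf X)$ has loss $o(1)$ with respect to $w=\mathbf v_0^{\otimes(m-1)}$, and the top two singular values satisfy*
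$$s_1-s_2\asymp\beta^2n^{-2b}\,\mathbb E\|\mathsf{Mat}(\mathbf Z)\|_{op}.$$

*Proof.* Let $M=\mathsf{Mat}(\mathbf Z)$. The covariance of $\mathbf Z$ is $k/n$ times the projector onto symmetric tensors. Taking a partial trace gives $\mathbb EM^{\mathsf T}M=\theta\Pi$, where $\Pi$ projects onto symmetric tensors of order $m-1$ and $\theta\asymp n^{m-1}=n^{2b}$.

Let $M'$ be an independent copy of $M$. Use Jensen's inequality, and then replace $(M,M')$ by $(M\pm M')/\sqrt2$. This gives
$$\mathbb E\|M^{\mathsf T}M-\theta\Pi\|_{op}\le2\,\mathbb E\|M^{\mathsf T}M'\|_{op}\le\frac{2k}n\,\mathbb E\|\mathsf{Mat}(\mathbf G)^{\mathsf T}\mathsf{Mat}(\mathbf G')\|_{op}\le Cn^{(k-2)/2}.$$
For the last step, project $\mathsf{Mat}(\mathbf G')$ onto the column space of $\mathsf{Mat}(\mathbf G)$. The two factors then have expected norms $O(n^{m/2})$ and $O(n^{(m-1)/2})$.

Also $\mathbb E\|M^{\mathsf T}\mathbf v_0^{\otimes m}\|^2\le kn^{m-2}=o(\beta^2)$. Therefore, in operator norm and in probability,
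$$\mathsf{Mat}(\mathbf X)^{\mathsf T}\mathsf{Mat}(\mathbf X)-\theta\Pi=\beta^2ww^{\mathsf T}+o(\beta^2).\tag{4}$$
This identifies the singular vector and gives $s_1^2-s_2^2=(1+o(1))\beta^2$. Finally, $s_1\asymp\sqrt\theta\asymp\mathbb E\|M\|_{op}$. ∎

Equation (4) also justifies the last line of the table in the Introduction.

The nearly square unfolding is thus optimal among all linear unfoldings of polynomial size, up to logarithms, in two senses. It has the smallest $\beta_*$, and it has the largest spectral gap between the two thresholds.

### 4.3 Related work

Two earlier approaches give lower bounds of a related kind.

- The low-degree method excludes spectral methods whose entries are polynomials in the data [KWB19]. It treats linear and quadratic entries alike, so by (4) it cannot reach beyond $n^{(k-2)/4}$. Our bounds hold in a range where the problem is computationally easy.
- The iterated noncommutative Khintchine inequality [HP93, BLNvH25] bounds a matrix chaos by flattenings of its coefficients. One can derive from it a weaker lower bound in Theorem 2, with $(\log N)^{k/2}$ in place of $(\log N)^{(k-1)/4}$. At order three this gives size $\exp(cn^{1/6})$ for reaching $n^{1/4}$, whereas the truth is $\exp(\Theta(\sqrt n))$. A norm bound also gives only an eigenvalue shift linear in $\beta$, rather than the quadratic one in (1).

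The passage from matrix size to polynomial degree in Lemma A.1 is in the spirit of [LRS15]. Lemma A.2 is modeled on the sum rules used in physics to bound excitation energies [Fey54].

We do not know whether Theorems 1 and 2 hold for $e^{\sqrt n}<N\le e^n$. That restriction is used only to absorb the last term of (2), which is why it is absent from Theorem 3.

## Appendix A. Comparison inequality: Proof of Proposition 2.1

Write $\sigma=\sigma(B)$ and $F=B(g_1\otimes\cdots\otimes g_r)$. Set
$$q=\lceil(r+1)\log N\rceil,\qquad D=rq,\qquad\gamma=r\,\big(D(n+D)\big)^{(r-1)/2}.$$

Let $\mathcal H$ be the space of vector-valued polynomials in $(g_1,\dots,g_r)$ of total degree at most $D$, with the Gaussian $L^2$ inner product. Let $P$ be the orthogonal projection onto $\mathcal H$. The matrices $A_0$ and $B_\alpha$ act on the values of these polynomials.

We have an orthogonal decomposition $\mathcal H=\bigoplus_\ell\mathcal H_\ell$ over $\ell=(\ell_1,\dots,\ell_r)$ with $\sum_j\ell_j\le D$. Here $\mathcal H_\ell$ has Hermite degree $\ell_j$ in $g_j$. We write $\Psi_\ell$ for the component of $\Psi$ in $\mathcal H_\ell$.

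### A.1 Reduction to low degree

**Lemma A.1.** *Let $\Lambda$ be the top eigenvalue of $A_0+2PFP$ on $\mathcal H$. Then $\mathbb E\,\lambda_1(A_0+F)\le\Lambda+\sigma$.*

*Proof.* Testing on constant polynomials shows that $\Lambda\ge\lambda_1(A_0)$. Fix $\lambda>\Lambda$ and put
$$Y=(\lambda-A_0)^{-1/2}F(\lambda-A_0)^{-1/2}.$$
Then $PYP\preceq\frac12$. The substitution $g_1\mapsto-g_1$ conjugates $PYP$ to its negative, so $\|PYP\|_{op}\le\frac12$.

For a constant vector $e$ and $j\le q$, the polynomial $Y^je$ lies in $\mathcal H$. Hence $Y^qe=(PYP)^qe$. Summing squared norms over an orthonormal basis of constant vectors gives $\mathbb E\operatorname{Tr}Y^{2q}\le N4^{-q}\le N^{-r}$. Therefore
$$\mathbb P\big(\lambda_1(A_0+F)\ge\lambda\big)=\mathbb P\big(\lambda_1(Y)\ge1\big)\le N^{-r}.$$
Letting $\lambda\downarrow\Lambda$ gives $\mathbb P(\lambda_1(A_0+F)>\Lambda)\le N^{-r}$.

In all cases $\lambda_1(A_0+F)-\Lambda\le\|F\|_{op}\le\sigma\prod_j\|g_j\|$. By Cauchy–Schwarz, the exceptional event contributes at most $\sigma n^{r/2}N^{-r/2}\le\sigma$ to the expectation. ∎

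Let $a_{j,i}$ be the derivative in the $i$-th coordinate of $g_j$. Multiplication by that coordinate equals $a_{j,i}+a_{j,i}^*$. For $S\subseteq[r]$ define
$$O^S_\alpha=\prod_{j\in S}a_{j,\alpha_j}\prod_{j\notin S}a^*_{j,\alpha_j},\qquad W_S=\sum_\alpha B_\alpha O^S_\alpha.$$
Then $F=\sum_SW_S$, and the adjoint of $W_S$ is $W_{[r]\setminus S}$.

Because $r$ is odd, exactly one of $S$ and its complement has more than $r/2$ elements. If $|S|>r/2$, then $O^S_\alpha$ lowers the total degree, so it maps $\mathcal H$ into itself. Taking adjoints within $\mathcal H$, we get
$$PFP=\sum_{|S|>r/2}K_S,\qquad K_S=W_S+W_S^*.\tag{5}$$

### A.2 A sum rule

Fix $S$ with $|S|>r/2$, and drop it from the notation. The operators $O_\alpha$ on $\mathcal H$ have three properties.

1. They commute with all matrices. They also commute with one another, because for each $j$ they contain either only annihilation or only creation operators.
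2. They map $\mathcal H_\ell$ into $\mathcal H_{\ell'}$, where $\ell'_j=\ell_j-1$ for $j\in S$ and $\ell'_j=\ell_j+1$ otherwise. If $\ell'$ has a negative entry, they vanish on $\mathcal H_\ell$. Such $\ell$ are omitted from the sums below.
3. By (3), the operator $R=\sum_\alpha O_\alpha^*O_\alpha$ acts on $\mathcal H_\ell$ as the scalar $R_\ell=\prod_{j\in S}\ell_j\prod_{j\notin S}(n+\ell_j)$.

Since $|S|-1\ge(r-1)/2$, we have
$$R_\ell-R_{\ell'}\le\Big(\prod_{j\in S}\ell_j-\prod_{j\in S}(\ell_j-1)\Big)\prod_{j\notin S}(n+\ell_j)\le|S|\,D^{|S|-1}(n+D)^{r-|S|}\le\gamma.\tag{6}$$

**Lemma A.2.** *Let $A$ be any symmetric matrix and $0<s\le1$. Let $\Psi$ be a unit top eigenvector of $H=A+sK$, with eigenvalue $\lambda$, and put $\kappa=\langle\Psi,K\Psi\rangle$. Then $\kappa\ge0$ and*
$$\mathcal E\equiv\sum_\alpha\big\langle O_\alpha\Psi,(\lambda-H)O_\alpha\Psi\big\rangle\le\frac{\gamma\kappa}2 .$$

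*Proof.* Let $\kappa_\ell=\langle\Psi_{\ell'},W\Psi_\ell\rangle$, so that $\kappa=2\sum_\ell\kappa_\ell$.

Fix $\ell$, and reverse the sign of $\Psi$ on $\mathcal H_{\ell'},\mathcal H_{\ell''},\dots$. The matrix $A$ preserves every component, and the map $\ell\mapsto\ell'$ is injective. So this changes $\langle\Psi,H\Psi\rangle$ by exactly $-4s\kappa_\ell$. Since $\Psi$ is a maximizer, $\kappa_\ell\ge0$.

Next, the eigenvalue equation gives
$$\lambda\sum_\alpha\|O_\alpha\Psi\|^2=\langle R\Psi,H\Psi\rangle=\langle R\Psi,A\Psi\rangle+s\langle\Psi,RW\Psi\rangle+s\langle\Psi,WR\Psi\rangle.$$
Since $O_\alpha$ commutes with $A$ and $W$,
$$\sum_\alpha\langle O_\alpha\Psi,HO_\alpha\Psi\rangle=\langle R\Psi,A\Psi\rangle+2s\langle\Psi,RW\Psi\rangle.$$
Subtracting,
$$\mathcal E=s\,\langle\Psi,(WR-RW)\Psi\rangle=s\sum_\ell(R_\ell-R_{\ell'})\,\kappa_\ell .$$
The claim follows from (6) and $\kappa_\ell\ge0$. ∎

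### A.3 Trading the operator for noise

**Lemma A.3.** *For every symmetric matrix $A_0$,*
$$\lambda_1(A_0+K)\le\mathbb E\,\lambda_1\big(A_0+\sqrt{2\gamma}\,B(\mathbf G)\big)+4\sigma D^{r/2}.$$

*Proof.* We first show that, for every symmetric matrix $A$ and all $0<h\le s\le1$,
$$\mathbb E\,\lambda_1\big(A+(s-h)K+\sqrt{2\gamma h}\,B(\mathbf G)\big)\ge\lambda_1(A+sK)-4h\sigma D^{r/2}-O(h^{3/2}).\tag{7}$$
In this proof, the constant in $O(\cdot)$ may depend on $n$, $N$ and $B$, but not on $A$, $s$ or $h$.

Take $H,\Psi,\lambda,\kappa,\mathcal E$ as in Lemma A.2. Put
$$o_\alpha=\langle\Psi,O_\alpha\Psi\rangle,\qquad y_\alpha=\langle\Psi,B_\alpha\Psi\rangle.$$
By the definition of $\sigma$, we have $\|y\|\le\sigma$. Split $\alpha=(I,J)$ into its coordinates inside and outside $S$. Then $o_\alpha=\langle a_J\Psi,a_I\Psi\rangle$, so by (3)
$$\|o\|^2\le\sum_J\|a_J\Psi\|^2\sum_I\|a_I\Psi\|^2\le D^r.$$

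Let $\delta=2\gamma h$ and $H'=H-hK+\sqrt\delta\,B(\mathbf G)$. We test $H'$ on the vector
$$\Psi'=\Psi+\sqrt\delta\,\Phi,\qquad\Phi=\frac1\gamma\sum_\alpha\mathbf G_\alpha\,(O_\alpha\Psi-o_\alpha\Psi).$$
Here $\Phi\perp\Psi$, so $\|\Psi'\|^2=1+\delta\|\Phi\|^2$. Using $(\lambda-H)\Psi=0$, we obtain
$$\frac{\langle\Psi',(H'-\lambda)\Psi'\rangle}{\|\Psi'\|^2}=\sqrt\delta\,\langle y,\mathbf G\rangle-h\kappa+2\delta\langle\Phi,B(\mathbf G)\Psi\rangle-\delta\langle\Phi,(\lambda-H)\Phi\rangle+O\big(h^{3/2}(1+\|\mathbf G\|_F)^5\big).$$

The remainder is uniform in $A$. Indeed, apart from the unit vector $\Psi$, the matrix $A$ enters only through $\langle\Phi,(\lambda-H)\Phi\rangle$. By Cauchy–Schwarz and Lemma A.2, this quantity lies between $0$ and $\|\mathbf G\|_F^2\,\mathcal E/\gamma^2\le\|\mathbf G\|_F^2\|K\|_{op}/\gamma$.

We now take expectations. Since $\sum_\alpha\langle O_\alpha\Psi,B_\alpha\Psi\rangle=\kappa/2$,
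$$\mathbb E\langle\Phi,B(\mathbf G)\Psi\rangle=\frac1\gamma\Big(\frac\kappa2-\langle o,y\rangle\Big),\qquad\mathbb E\langle\Phi,(\lambda-H)\Phi\rangle=\frac{\mathcal E}{\gamma^2}\le\frac\kappa{2\gamma}.$$
Therefore
$$\mathbb E\,\lambda_1(H')-\lambda\ge-h\kappa+\big(2h\kappa-4h\langle o,y\rangle\big)-h\kappa-O(h^{3/2}).$$
The terms in $\kappa$ cancel, and $|\langle o,y\rangle|\le\sigma D^{r/2}$. This proves (7).

Now let $1/h$ be an integer. Apply (7) successively with $s=1,1-h,\dots,h$, using an independent copy of $\mathbf G$ at each step. At each step, $A$ is $A_0$ plus the noise already added. The variances add up to $2\gamma$, and the remainders add up to $O(h^{1/2})$. Letting $h\to0$ proves the lemma. ∎

*Proof of Proposition 2.1.* The sum (5) has $2^{r-1}$ terms. By convexity of $\lambda_1$,
$$\Lambda\le\max_{|S|>r/2}\lambda_1(A_0+2^rK_S).$$
Apply Lemma A.3 with $2^rB$ in place of $B$, and combine it with Lemma A.1:
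$$\mathbb E\,\lambda_1(A_0+F)\le\mathbb E\,\lambda_1\big(A_0+2^r\sqrt{2\gamma}\,B(\mathbf G)\big)+\big(2^{r+2}D^{r/2}+1\big)\sigma.$$
We have $D\le C\log N$ and $\gamma\le C(n\log N)^{(r-1)/2}$. The function $t\mapsto\mathbb E\lambda_1(A_0+tB(\mathbf G))$ is even and convex, hence nondecreasing for $t\ge0$. This completes the proof. ∎

## Appendix B. Arbitrary unfoldings: Proof of Theorem 1

### B.1 Proof of Lemma 2.2

Write $g=\|g\|\,\mathbf v_0$, with independent factors, and put $s=\beta/\mathbb E\|g\|^k\le\beta n^{-k/2}$. Then $\beta\mathbf v_0^{\otimes k}=\mathbb E[s\,g^{\otimes k}\mid\mathbf v_0]$. By Jensen's inequality it suffices to bound $\mathbb E\lambda_1(A_0+sL(g^{\otimes k}))$.

We use two standard facts about the Wick powers $:\!g^{\otimes r}\!:$, for which see [Jan97, Chapters 3–4]. First, $g^{\otimes k}$ is the symmetrization of
$$\sum_{j=0}^{m-1}c_j\,I_n^{\otimes j}\otimes:\!g^{\otimes(k-2j)}\!:\,,$$
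with constants $c_j>0$ that depend only on $k$. Second, if $g=(g_1+\dots+g_r)/\sqrt r$, then
$$:\!g^{\otimes r}\!:\;=r^{r/2}\,\mathbb E[g_1\otimes\cdots\otimes g_r\mid g].$$

Define $B_j(T)=L(I_n^{\otimes j}\otimes T)$ on tensors of the odd order $r_j=k-2j$. Convexity of $\lambda_1$ and Jensen's inequality give
$$\mathbb E\,\lambda_1\big(A_0+sL(g^{\otimes k})\big)\le\max_{0\le j\le m-1}\mathbb E\,\lambda_1\big(A_0+C_j\,s\,B_j(g_1\otimes\cdots\otimes g_{r_j})\big),\tag{8}$$
where $C_j=m\,c_j\,r_j^{r_j/2}$.

The map $T\mapsto n^{-j/2}I_n^{\otimes j}\otimes T$ is an isometry, so $\sigma(B_j)\le n^{j/2}\sigma(L)$. Moreover, $B_j(\mathbf G)$ is distributed as $n^{j/2}L(Q_j\mathbf G)$, where $Q_j$ is the orthogonal projection onto the range of this isometry. By Jensen's inequality, for all $t$,
$$\mathbb E\,\lambda_1\big(A_0+tB_j(\mathbf G)\big)\le\mathbb E\,\lambda_1\big(A_0+tn^{j/2}L(\mathbf G)\big).\tag{9}$$

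For $j\le m-2$, apply Proposition 2.1 and then (9) to the $j$-th term of (8). For $j=m-1$ we have $r_j=1$, so that term is already Gaussian and (9) applies with no additive error.

Since $n^{j/2}(np)^{(r_j-1)/4}\le(np)^b$, the right side of (8) is at most
$$\mathbb E\,\lambda_1\big(A_0+Cs(np)^bL(\mathbf G)\big)+Cs\,\sigma(L)\max_{0\le j\le m-2}n^{j/2}p^{k/2-j}.$$
Substituting $s\le\beta n^{-k/2}$ and $L(\mathbf G)=\sqrt{n/k}\,L(\mathbf Z)$ gives (2). ∎

### B.2 Proof of Theorem 1

Both $\mathbf X$ and $\mathbf Z$ have mean zero. Hence replacing $L(T)$ by $L(T)-L(T)_{11}I$ changes neither side of (1). We may therefore assume $L(T)_{11}=0$, and so $\lambda_1(L(T))\ge0$, for all $T$.

Put $\mu=\mathbb E\lambda_1(L(\mathbf Z))$. There is a unit vector $e$ for which the Gaussian variable $\langle e,L(\mathbf G)e\rangle$ has standard deviation $\sigma(L)$. Since $\lambda_1(L(\mathbf G))$ is at least the positive part of this variable,
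$$\sigma(L)\le\sqrt{2\pi}\;\mathbb E\,\lambda_1(L(\mathbf G))\le C\sqrt n\,\mu.\tag{10}$$

Let $p=\log N$ and $x=\beta(p/n)^b$. Condition on $\mathbf Z$, apply Lemma 2.2 with $A_0=L(\mathbf Z)$, and average. The variances of the two independent noise tensors add, so the first term on the right of (2) becomes $(1+C^2x^2)^{1/2}\mu$.

Because $p\le\sqrt n$, the maximum in (2) is attained at $j=m-2$. By (10), the second term is at most
$$C\mu\,\beta\,n^{-(k+1)/4}p^{3/2}=C\mu\,x\,n^{-1/2}p^{(7-k)/4}\le C\mu\,x\,\frac p{\sqrt n}.$$

The assumption $\beta\ge n^{(k-2)/4}$ gives $x\ge(p/\sqrt n)^{1/2}$. Together with $p\le\sqrt n$, this shows $p/\sqrt n\le\min(1,x)$. Altogether,
$$\mathbb E\,\lambda_1(L(\mathbf X))\le\Big[(1+C^2x^2)^{1/2}+C\min(x,x^2)\Big]\mu\le(1+C'x^2)^{1/2}\mu,$$
which is (1). ∎
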